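# CODERIVATIVES OF EFFICIENT POINT SET-VALUED MAPS: A DIRECT PROOF AND SOME COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Li, Liao and Yao stated upper and lower estimates for the coderivatives of the efficient point map of a parametric set-valued optimization problem in Banach spaces. We derive such estimates from two elementary inequalities, under the same or weaker hypotheses, with three exceptions. The upper estimate for the normal coderivative needs a finite-dimensional ordering cone. For the mixed coderivative, the qualification conditions have to be written with the objective map rather than its inverse. One alternative sufficient condition for the lower estimate has to be strengthened. Counterexamples show that the original statement is false at each of these three places.

## 1. INTRODUCTION

A central question of sensitivity analysis in vector optimization is how the set of efficient values moves with a parameter. Tanino [6] studied it with the contingent derivative, which is built from tangent cones in the primal space.

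The dual approach uses the coderivatives of Mordukhovich [4]. Huy, Mordukhovich and Yao [3] applied them to efficient point maps in Asplund spaces, and Chuong and Yao [2] treated the Fréchet coderivative in Banach spaces. Xue, Li, Liao and Yao [8] found errors in both papers and stated a new theorem [8, Theorem 3.1], which covers set-valued objectives and the Fréchet, normal and mixed coderivatives. Later work includes the finite-dimensional formulas of Xue [7] and the convex case in [1].

The proof in [8] connects the efficient point map $\mathcal F$ with the feasible value map $\bar F$ through the sums $\mathcal F+K$ and $\bar F+K$, where $K$ is the ordering cone. It then applies chain rules to $\bar F$. Four propositions are involved, with separate arguments for the Fréchet and the limiting constructions.

In this paper we bypass the sums and the chain rules. One inequality carries an $\varepsilon$-normal from the graph of $\mathcal F$ to the set of feasible triples without changing $\varepsilon$, and so gives the upper estimates for all three coderivatives. A substitution in the opposite direction gives the lower estimates. The use of uniformly positive functionals, together with semicontinuity of dominating points, goes back to [2, 3]. The substitution is the one in [8, Proposition 3.5], and it is familiar from the study of marginal functions [5].

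We do not prove [8, Theorem 3.1] word for word, because parts of it are false. We understand inner semicontinuity relative to the domain, since otherwise part (ii) of that theorem is trivial (Remark 3.2). Our Theorem 3.1 then contains the whole statement, apart from the following three points.

1. The second sufficient condition for the lower estimate, given in parentheses in [8], is not sufficient even when all spaces are $\mathbb R$ (Examples 3.1 and 3.2). Theorem 3.2 is a corrected version with additional hypotheses.
2. The upper estimate for the normal coderivative can fail when $K$ is infinite-dimensional (Example 3.3). We prove it when $K$ spans a finite-dimensional subspace.
3. The qualification conditions in [8] involve the inverse of the objective map. For the mixed coderivative in infinite dimensions they imply neither estimate (Example 3.4). We use the form in which the proof in [8] actually applies them.

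Section 2 fixes the definitions. Section 3 gives the two inequalities and the main theorem, followed by the examples and the corrected lower estimate.

All spaces are real Banach spaces, and products carry the sum norm. The symbol $\xrightarrow{*}$ denotes weak* convergence, and $\operatorname{dom}\Phi$ and $\operatorname{gph}\Phi$ are the domain and graph of a set-valued map $\Phi$. For a cone $K\subset Y$, we write $\dim K$ for the dimension of its span and put

$$K^*_\beta=\{y^*\in Y^*\mid \langle y^*,\theta\rangle\ge\beta\|\theta\|\ \ \forall\theta\in K\},\qquad K^*_{up}=\bigcup_{\beta>0}K^*_\beta .$$

## 2. BASIC DEFINITIONS AND PRELIMINARIES

The first two definitions are standard; see [4]. Let $\Phi:U\rightrightarrows V$ and $(a,b)\in\operatorname{gph}\Phi$.

**Definition 2.1.** Let $a\in\Omega\subset U$ and $\varepsilon\ge0$. A functional $u^*\in U^*$ is an *$\varepsilon$-normal* to $\Omega$ at $a$ if, for every $\gamma>\varepsilon$,

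$$\langle u^*,u-a\rangle\le\gamma\|u-a\|\quad\text{for all }u\in\Omega\text{ near }a .$$

The $0$-normals are called *Fréchet normals*.

**Definition 2.2.**

(i) We write $u^*\in\hat D^*_\varepsilon\Phi(a,b)(v^*)$ if $(u^*,-v^*)$ is an $\varepsilon$-normal to $\operatorname{gph}\Phi$ at $(a,b)$. The *Fréchet coderivative* is $\hat D^*=\hat D^*_0$.

(ii) The *normal coderivative* $D_N^*\Phi(a,b)(v^*)$ consists of those $u^*$ for which there are $\varepsilon_k\to0_+$, $(a_k,b_k)\to(a,b)$ in $\operatorname{gph}\Phi$ and $(u_k^*,v_k^*)\xrightarrow{*}(u^*,v^*)$ with $u_k^*\in\hat D^*_{\varepsilon_k}\Phi(a_k,b_k)(v_k^*)$.

(iii) The *mixed coderivative* $D_M^*\Phi(a,b)(v^*)$ is obtained by also requiring $\|v_k^*-v^*\|\to0$.

Thus $\hat D^*\Phi\subset D_M^*\Phi\subset D_N^*\Phi$, and the last two coincide if $\dim V<\infty$. The symbol $D^*$ denotes a fixed choice of $D_N^*$ or $D_M^*$.

**Definition 2.3.**

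(i) $\Phi$ is *inner semicontinuous* at $(a,b)$ if $\operatorname{dist}(b,\Phi(u))\to0$ as $u\to a$ in $\operatorname{dom}\Phi$.

(ii) $\Phi$ admits a *local upper Lipschitzian selection at* $(a,b)$, with constant $L$, if for every $u\in\operatorname{dom}\Phi$ near $a$ there is $v\in\Phi(u)$ with $\|v-b\|\le L\|u-a\|$.

(iii) $\Phi$ admits such a selection *around* $(a,b)$ if it admits one at every point of $\operatorname{gph}\Phi$ near $(a,b)$. We say *uniformly around* if one constant $L$ serves all these points.

Property (ii) implies property (i).

## 3. MAIN RESULTS

Let $F:P\times X\rightrightarrows Y$ and $C:P\rightrightarrows X$, and let $K\subset Y$ be a pointed closed convex cone. For $A\subset Y$, the set of efficient points is $\operatorname{Min}_KA=\{y\in A\mid A\cap(y-K)=\{y\}\}$. With the problem $\operatorname{Min}_K\{F(p,x)\mid x\in C(p)\}$ we associate the maps

$$\bar F(p)=\bigcup_{x\in C(p)}F(p,x),\qquad \mathcal F(p)=\operatorname{Min}_K\bar F(p),$$

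$$M(p,y)=\{x\in C(p)\mid y\in F(p,x)\},\qquad \mathcal R(p,y)=\mathcal F(p)\cap(y-K).$$

Note that $\operatorname{gph}\mathcal F\subset\operatorname{gph}\bar F=\operatorname{dom}M$. The *domination property* holds around $p_0$ if $\bar F(p)\subset\mathcal F(p)+K$ for all $p$ near $p_0$.

We first pass from $\mathcal F$ to $M$.

**Proposition 3.1.** *Let $y_0\in\mathcal F(p_0)$ and $x_0\in M(p_0,y_0)$. Suppose that the domination property holds around $p_0$ and that $\mathcal R$ is inner semicontinuous at $(p_0,y_0,y_0)$. If $y^*\in K^*_\beta$ and $0\le\varepsilon<\beta$, then*

$$q^*\in\hat D^*_\varepsilon\mathcal F(p_0,y_0)(y^*)\ \Longrightarrow\ (q^*,-y^*)\in\hat D^*_\varepsilon M(p_0,y_0,x_0)(0).$$

*Proof.* Fix $\gamma\in(\varepsilon,\beta)$, and let $(p,y,x)\to(p_0,y_0,x_0)$ in $\operatorname{gph}M$. By domination, eventually $(p,y)\in\operatorname{dom}\mathcal R$. We can therefore choose $z\in\mathcal F(p)$ with $y-z\in K$ and $z\to y_0$. Then, eventually,

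$$\begin{aligned}
\langle q^*,p-p_0\rangle-\langle y^*,y-y_0\rangle
&=\langle q^*,p-p_0\rangle-\langle y^*,z-y_0\rangle-\langle y^*,y-z\rangle\\
&\le\gamma\big(\|p-p_0\|+\|z-y_0\|\big)-\beta\|y-z\|\\
&\le\gamma\big(\|p-p_0\|+\|y-y_0\|\big).
\end{aligned}$$

The last step uses the triangle inequality and $\gamma<\beta$. Hence $(q^*,-y^*,0)$ is an $\varepsilon$-normal to $\operatorname{gph}M$ at $(p_0,y_0,x_0)$. ∎

**Remark 3.1.** The term $-\beta\|y-z\|$ pays for replacing $y$ by $z$, so no Lipschitz constant enters and $\varepsilon$ is unchanged. This is why the result can be applied along a sequence of base points.

Next we return from $M$ to $\mathcal F$.

**Proposition 3.2.** *Suppose that $M$ admits a local upper Lipschitzian selection at $(p_0,y_0,x_0)$ with constant $L$. Let $(q^*,-y^*)\in\hat D^*_\varepsilon M(p_0,y_0,x_0)(x^*)$ and $\delta=(1+L)\varepsilon+L\|x^*\|$. Then $q^*\in\hat D^*_\delta\bar F(p_0,y_0)(y^*)$. If $y_0\in\mathcal F(p_0)$, then also $q^*\in\hat D^*_\delta\mathcal F(p_0,y_0)(y^*)$.*

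*Proof.* Fix $\gamma>\varepsilon$. For $(p,y)\in\operatorname{gph}\bar F$ with $\rho=\|p-p_0\|+\|y-y_0\|$ small, choose $x\in M(p,y)$ with $\|x-x_0\|\le L\rho$. Then

$$\langle q^*,p-p_0\rangle-\langle y^*,y-y_0\rangle\le\langle x^*,x-x_0\rangle+\gamma(\rho+\|x-x_0\|)\le\big(L\|x^*\|+(1+L)\gamma\big)\rho .$$

In particular, this holds on the subset $\operatorname{gph}\mathcal F$. ∎

From now on, fix $\bar y\in\mathcal F(\bar p)$ and $\bar x\in M(\bar p,\bar y)$. When no base point is shown, coderivatives are taken at the point formed from $\bar p,\bar x,\bar y$. Put

$$T(y^*)=\bigcup_{(p^*,x^*)\in D^*F(y^*)}\big(p^*+D^*C(x^*)\big),\qquad \Sigma=\{(q^*,-y^*)\mid q^*\in T(y^*)\},$$

and define $\hat T$ and $\hat\Sigma$ in the same way from $\hat D^*$. The sets $\hat T(y^*)$ and $T(y^*)$ are the right-hand sides of the estimates (28) and (29) in [8].

**Theorem 3.1.** *In (i) and (ii), suppose that*

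(H) *the domination property holds around $\bar p$, and $\mathcal R$ is inner semicontinuous at $(p,y,y)$ for all $(p,y)\in\operatorname{gph}\mathcal F$ near $(\bar p,\bar y)$.*

(i) *If $\hat D^*M(0)\subset\hat\Sigma$, then*

$$\hat D^*\mathcal F(y^*)\subset\hat T(y^*)\qquad\forall y^*\in K^*_{up}.$$

(ii) *If $M$ is inner semicontinuous at $(\bar p,\bar y,\bar x)$ and $D^*M(0)\subset\Sigma$, then*

$$D_M^*\mathcal F(y^*)\subset T(y^*)\qquad\forall y^*\in K^*_{up}.$$

*If $\dim K<\infty$, the same inclusion holds for $D_N^*\mathcal F(y^*)$.*

(iii) *If $M$ admits a local upper Lipschitzian selection at $(\bar p,\bar y,\bar x)$, then*

$$\hat T(y^*)\subset\hat D^*\mathcal F(y^*)\qquad\forall y^*\in Y^*.$$

*If in addition $\Sigma\subset\hat D^*M(0)$, then $T(y^*)\subset\hat D^*\mathcal F(y^*)\subset D^*\mathcal F(y^*)$ for all $y^*\in Y^*$.*

*Proof.* (i) Let $q^*\in\hat D^*\mathcal F(y^*)$. Proposition 3.1 with $\varepsilon=0$ gives $(q^*,-y^*)\in\hat D^*M(0)\subset\hat\Sigma$, that is, $q^*\in\hat T(y^*)$.

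(ii) Let $y^*\in K^*_{2\beta}$, and let $q^*$ belong to the coderivative in question, with defining sequences

$$q_k^*\in\hat D^*_{\varepsilon_k}\mathcal F(p_k,y_k)(y_k^*).$$

In both cases $y_k^*\to y^*$ in norm on the span of $K$. So $y_k^*\in K^*_\beta$ and $\varepsilon_k<\beta$ for large $k$. Choose $x_k\in M(p_k,y_k)$ with $x_k\to\bar x$. By (H) and Proposition 3.1,

$$(q_k^*,-y_k^*)\in\hat D^*_{\varepsilon_k}M(p_k,y_k,x_k)(0)$$

for large $k$. Hence $(q^*,-y^*)\in D_M^*M(0)\subset D^*M(0)\subset\Sigma$.

(iii) Let $(p^*,x^*)\in\hat D^*F(y^*)$ and $u^*\in\hat D^*C(x^*)$. In the coordinates $(p,y,x)$, both $(p^*,-y^*,x^*)$ and $(u^*,0,-x^*)$ satisfy the defining inequality of a Fréchet normal on $\operatorname{gph}M$. So does their sum $(p^*+u^*,-y^*,0)$, and therefore $\hat\Sigma\subset\hat D^*M(0)$. Both assertions now follow from Proposition 3.2 with $\varepsilon=0$ and $x^*=0$. ∎

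**Remark 3.2.** We compare the hypotheses with those of [8, Theorem 3.1].

(a) That theorem assumes domination and a local upper Lipschitzian selection of $\mathcal R$ around $(\bar p,\bar y,\bar y)$. This implies (H). Our lower estimates need neither assumption, and they hold for every $y^*$.

(b) The qualification conditions in [8] are the inclusions above, with $\Sigma$ replaced by

$$\Gamma=\bigcup_{(p^*,x^*)\in P^*\times X^*}\big(p^*+D^*C(x^*)\big)\times D^*F^{-1}(-p^*,-x^*),$$

and likewise for $\hat\Sigma$. The proof in [8] converts $\Gamma$ into $\Sigma$ by the rule

$$-y^*\in D^*F^{-1}(-p^*,-x^*)\iff(p^*,x^*)\in D^*F(y^*).$$

For the Fréchet and normal coderivatives this rule merely permutes coordinates, so our conditions are exactly those of [8]. The same is true for the mixed coderivative in finite dimensions. In infinite dimensions the rule can fail for $D_M^*$, because its two sides require norm convergence of different components.

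(c) The definition of inner semicontinuity printed in [8] does not restrict the argument to the domain. Applied literally to $M$, it makes $(\bar p,\bar y)$ an interior point of $\operatorname{gph}\bar F$. Since $\bar y$ is efficient, this forces $K=\{0\}$ and $\mathcal F=\bar F$. Then $D^*\mathcal F(0)=\{0\}\subset T(0)$ and all other values of $D^*\mathcal F$ are empty, so the upper estimate is trivial.

One clause of [8, Theorem 3.1] remains. Under the standing assumptions recalled in (a), it asserts the following.

(S) *If $M$ admits a local upper Lipschitzian selection around $(\bar p,\bar y,\bar x)$ and $\Gamma\subset D_M^*M(0)$, then $T(y^*)\subset D^*\mathcal F(y^*)$ for $y^*\in K^*_{up}$.*

The next two examples disprove (S). In all four examples below, the reference points are the origins and the standing assumptions of [8] hold.

We shall twice take $X=Y$ and $F(p,x)=\{x\}$. Then $\bar F=C$, and $M(p,y)=\{y\}$ on $\operatorname{gph}C$. So $M$ admits a local upper Lipschitzian selection uniformly around every point of its graph. Moreover, for $D^*=D_N^*$,

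$$T(y^*)=D_N^*C(y^*),\qquad D_N^*M(0)=D_M^*M(0)=\Sigma=\Gamma. \tag{1}$$

The first equality holds because $D^*F(y^*)=\{(0,y^*)\}$. For the others, an $\varepsilon$-normal $(q^*,-y^*,x^*)$ to $\operatorname{gph}M$ gives the $2\varepsilon$-normal $(q^*,x^*-y^*)$ to $\operatorname{gph}C$, whence $D_N^*M(0)\subset\Sigma$. An $\varepsilon$-normal $(q^*,-y^*)$ to $\operatorname{gph}C$ gives the $\varepsilon$-normal $(q^*,-y^*,0)$ to $\operatorname{gph}M$, whence $\Sigma\subset D_M^*M(0)$.

**Example 3.1.** Let $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $F(p,x)=\{x\}$ and $C(p)=\{0,|p|\}$. Then $\mathcal F\equiv\{0\}$, and $\mathcal R\equiv\{0\}$ on its domain. By (1), the hypotheses of (S) hold.

The vector $(1,-1)$ is a Fréchet normal to $\operatorname{gph}C$ at $(p,p)$ for every $p>0$, so $1\in T(1)$. However, $D^*\mathcal F(1)=\{0\}$.

**Example 3.2.** Let $P=X=Y=\mathbb R$, $K=\{0\}$, $F\equiv\mathbb R$ and $C(p)=\{\varphi(p)\}$, where $\varphi(p)=p^2\sin(p^{-2})$ and $\varphi(0)=0$. Then $\mathcal F\equiv\mathbb R$, $\mathcal R(p,y)=\{y\}$ and $M(p,y)=\{\varphi(p)\}$.

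Since $\varphi$ is differentiable everywhere, $M$ admits a local upper Lipschitzian selection at every point of its graph. It is also inner semicontinuous in the literal sense of Remark 3.2(c). As $F$ and $M$ impose no restriction on $y$, we have

$$D^*M(0)=D^*C(0)\times\{0\}=\Sigma=\Gamma,\qquad T(0)=D^*C(0).$$

Choose $p_k\to0$ with $|\varphi'(p_k)|\to\infty$. The Fréchet normals $(1,-1/\varphi'(p_k))$ to $\operatorname{gph}C$ show that $1\in T(0)$. However, $0\in K^*_{up}$ and $D^*\mathcal F(0)=\{0\}$.

Call $y\in\bar F(p)$ *locally efficient* if it is an isolated point of $\bar F(p)\cap(y-K)$. In Example 3.1 there are locally efficient points that are not efficient, and in Example 3.2 the selection constants are unbounded. When $\dim K<\infty$, excluding these two phenomena restores the estimate for the normal coderivative.

**Theorem 3.2.** *Let $\dim K<\infty$ and $\Sigma\subset D_M^*M(0)$. Suppose that $M$ admits a local upper Lipschitzian selection uniformly around $(\bar p,\bar y,\bar x)$. Suppose also that, for $(p,y)\in\operatorname{gph}\bar F$ near $(\bar p,\bar y)$, local efficiency of $y$ implies $y\in\mathcal F(p)$, as is the case when $\bar F$ has convex values. Then*

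$$T(y^*)\subset D_N^*\mathcal F(y^*)\qquad\forall y^*\in K^*_{up}.$$

*Proof.* Let $y^*\in K^*_{2\beta}$ and $q^*\in T(y^*)$. Then $(q^*,-y^*)\in D_M^*M(0)$, with defining sequences

$$(q_k^*,-y_k^*)\in\hat D^*_{\varepsilon_k}M(p_k,y_k,x_k)(x_k^*),\qquad\|x_k^*\|\to0 .$$

Proposition 3.2 gives $q_k^*\in\hat D^*_{\delta_k}\bar F(p_k,y_k)(y_k^*)$ with $\delta_k\to0$. For large $k$ we have $y_k^*\in K^*_\beta$ and $\delta_k<\beta/2$. Every $z\in\bar F(p_k)\cap(y_k-K)$ near $y_k$ then satisfies

$$\beta\|y_k-z\|\le\langle y_k^*,y_k-z\rangle\le\tfrac\beta2\|y_k-z\|,$$

so $z=y_k$. Thus $y_k$ is locally efficient, and hence $y_k\in\mathcal F(p_k)$. By Proposition 3.2 again, $q_k^*\in\hat D^*_{\delta_k}\mathcal F(p_k,y_k)(y_k^*)$. Therefore $q^*\in D_N^*\mathcal F(y^*)$. ∎

We finish with the two failures in infinite dimensions. Let $(e_n)$ be the standard basis of $\ell^2$, let $I_n=(\frac1{n+1},\frac1n)$, and fix $p_n\in I_n$. Define $g:\mathbb R\to\ell^2$ by

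$$g(p)=\sum_{n\ge1}\operatorname{length}\big(I_n\cap(-\infty,p)\big)\,e_n .$$

This map is $1$-Lipschitz, vanishes exactly on $(-\infty,0]$, and has derivative $e_n$ on $I_n$.

**Example 3.3.** The condition $\dim K<\infty$ cannot be dropped from Theorem 3.1(ii). Let $P=\mathbb R$, $X=Y=\mathbb R\times\ell^2$ and

$$K=\{(t,v)\mid\|v\|\le t\},\qquad F(p,x)=\{x\},\qquad C(p)=(0,g(p))+K .$$

Then $\mathcal F(p)=\{(0,g(p))\}$, and $\mathcal R(p,y)=\mathcal F(p)$ on its domain. By (1), the remaining hypotheses of (ii) hold for $D^*=D_N^*$.

Take $y^*=(1,0)\in K^*_{1/2}$. We have $2\in\hat D^*\mathcal F(p_n,(0,g(p_n)))(1,2e_n)$ and $(1,2e_n)\xrightarrow{*}y^*$. Hence $2\in D_N^*\mathcal F(y^*)$.

On the other hand, if $(p,y)\in\operatorname{gph}C$ and $h>0$, then $(p+h,y+(h,0))\in\operatorname{gph}C$, because $g$ is $1$-Lipschitz. So $q^*\in\hat D^*_\varepsilon C(p,y)(s,w)$ implies $q^*\le s+2\varepsilon$. Therefore $T(y^*)\subset(-\infty,1]$, and the upper estimate fails.

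**Example 3.4.** For $D^*=D_M^*$, the set $\Sigma$ cannot be replaced by $\Gamma$ in either (ii) or (iii) of Theorem 3.1. In both cases we take $P=\mathbb R$, $K=\{0\}$ and $C\equiv\{0\}$, so that $D^*C(x^*)=\{0\}$ for all $x^*$.

(a) Let $X=\mathbb R$, $Y=\ell^2$ and $\operatorname{gph}F=\{(p,p^2,g(p))\mid p\in\mathbb R\}$. The graphs of $\mathcal F$ and $M$ are single points, so $D_M^*\mathcal F(0)=\mathbb R$.

Given $(q^*,y^*)$, put $y_n^*=y^*+(q^*-\langle y^*,e_n\rangle)e_n$. Then $y_n^*\xrightarrow{*}y^*$, and $(q^*,0,-y_n^*)$ is a Fréchet normal to $\operatorname{gph}F$ at the point with parameter $p_n$. Hence $\Gamma=P^*\times Y^*\supset D_M^*M(0)$.

However, every $\varepsilon$-normal $(p^*,x^*,-y^*)$ at the point with parameter $p$ satisfies

$$|p^*|\le2|p|\,|x^*|+\|y^*\|+(2+2|p|)\varepsilon .$$

Thus $T(0)=\{0\}$, and the upper estimate fails.

(b) Let $X=\ell^2$, $Y=\mathbb R$ and $\operatorname{gph}F=\big((\mathbb R\times\{0\})\cup\operatorname{gph}g\big)\times\{0\}$. Then $\mathcal F\equiv\{0\}$, $M\equiv\{0\}$ on its domain, and $\hat D^*M(0)=D_M^*M(0)=\{0\}\times\mathbb R$.

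Let $(p^*,x^*,-y^*)$ be an $\varepsilon$-normal to $\operatorname{gph}F$ at a point with $|p|<1/n$. Moving in both directions along a branch through that point gives

$$|p^*|\le\sup_{m\ge n}|\langle x^*,e_m\rangle|+2\varepsilon .$$

So $p^*\to0$ along any sequence defining $D_M^*F^{-1}$, since $x^*$ converges in norm along it. As $(0,0,-y^*)$ is always a Fréchet normal, $\Gamma=\{0\}\times\mathbb R=\hat D^*M(0)$.

However, the Fréchet normals $(1,-e_n,0)$ at $(p_n,g(p_n),0)$ show that $(1,0)\in D_M^*F(0)$. Hence $1\in T(0)$, while $D_M^*\mathcal F(0)=\{0\}$, and the lower estimate fails.
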